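# Battling Influencers Beyond Euclidean Loss: A Dichotomy for the Number and Query Complexity of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Battling Influencers Game (BIG), players choose points of a convex set in $\mathbb R^d$ to pull a weighted average toward their own targets. Under Euclidean loss the game has a convex potential, whose minimizers are the pure Nash equilibria (NEs). We determine how far this theory extends to the $\ell_p$ norms with $1<p<\infty$ and to all $C^3$ norms with positively curved unit sphere. Every non-Euclidean norm in this class admits a two-player improvement cycle. In the plane, the equilibrium outcome is nevertheless unique, and $O(\log(1/\varepsilon))$ linear optimization queries to the action space find an $\varepsilon$-NE. For $d\ge3$, both conclusions fail for every non-Euclidean norm in the class: four equally weighted influencers can have any odd number of pure NEs, and can force $\Omega(\varepsilon^{-1/4})$ queries. For $\ell_p$ with $p\neq2$ and fixed $d\ge3$, at most $d^3$ influencers force $\Omega(\varepsilon^{-(d-2)/4})$ queries, which is optimal up to a constant factor in the exponent.

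## 1 Introduction

People measure disappointment in many ways. A taxpayer adds up the discrepancies in a budget. An editor dwells on the worst paragraph. An annotator may forgive several small flaws in a chatbot, but not one large flaw. One would like predictions about competing influencers to be insensitive to such details.

Wu, Zhu, Cai and Zhu (2025) introduced BIG with squared Euclidean distance as the loss. They showed that it is a potential game, that it has one or infinitely many pure NEs, and that convex optimization finds one. They also showed that, with distinct targets, at most one influencer stays off the boundary of the action space.

We keep their game and replace the Euclidean norm by another norm, shared by all players. We allow any *admissible* norm: an $\ell_p$ norm with $1<p<\infty$, or a $C^3$ norm with positively curved unit sphere. Our main result is that **in three or more dimensions, every non-Euclidean admissible norm lets four influencers encode a Brouwer fixed-point problem**. This holds however close the norm is to Euclidean. The plane is the only exception, as the table shows.

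| | Euclidean | Non-Euclidean, $d=2$ | Non-Euclidean, $d\ge3$ |
|---|---|---|---|
| Potential always exists | yes (Wu et al.) | no (Thm. 2) | no (Thm. 2) |
| Number of pure NEs | $1$ or $\infty$ (Wu et al.) | $1$ or $\infty$ (Thm. 3) | every odd number occurs (Thm. 8) |
| Linear optimization queries for an $\varepsilon$-NE | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ (Thm. 3) | $\Omega(\varepsilon^{-1/4})$ (Thm. 9) |

For $\ell_p$ with $p\ne2$, allowing up to $d^3$ influencers raises the lower bound to $\Omega(\varepsilon^{-(d-2)/4})$. Approximating the entire action space takes only $O(\varepsilon^{-(d-1)})$ queries, so no algorithm beats that approach by more than a constant factor in the exponent.

## 2 Related Work

The closest work is Wu et al. (2025) and its development by Li et al. (2026) under the name Affine Mechanism Game. On an interval, BIG is the average voting game, whose equilibrium outcome was characterized by Renault and Trannoy (2005). Becker et al. (2025) study averaging on a simplex and compute equilibria in polynomial time for several preference models, including $\ell_1$ distance. Feffer et al. (2023) show that pure NEs may not exist when reports and outcomes lie on a sphere. To our knowledge, no earlier work classifies the norms for which averaging over convex sets has a unique or easily found equilibrium outcome.

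General concave games are PPAD-hard (Papadimitriou et al., 2023). That reduction encodes a hard instance in the utility functions. Here the norm is prescribed, and the instance must be encoded in the common action space. We reduce from the fixed-point query bound of Chen and Teng (2007), which builds on Hirsch et al. (1989). Writing a prescribed vector field as a sum of rational responses is in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974). We also use two characterizations of inner product spaces due to James (1945, 1947). The second is a form of Blaschke's theorem on planar shadow boundaries.

## 3 Problem Definition

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and length. A norm is *Euclidean* if it comes from some inner product.

**Definition 1 (Admissible norm).** A norm $N$ on $\mathbb R^d$ is *curved* at $r\ne0$ if it is $C^3$ near $r$ and $\ker\nabla^2N(r)=\mathbb Rr$. It is *admissible* if it is curved at every nonzero point, or is an $\ell_p$ norm with $1<p<\infty$.

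All norms below are admissible. Thus $N^2$ is strictly convex, and $J:=\nabla(N^2/2)$ is odd and Hölder continuous on bounded sets.

**Definition 2 (BIG with norm $N$).** Each of $n$ influencers chooses $x_i$ in a common compact convex set $\mathcal X\subset\mathbb R^d$. The *outcome* and the losses are
$$\hat x=w_0x_0+\sum_{i=1}^nw_ix_i,\qquad \ell_i(x)=N(\hat x-t_i)^2,$$
where $x_0$, the weights $w_i$ and the targets $t_i$ are given. *Equal weights* means $w_0=0$ and $w_i=1/n$ for $i\geq1$. A pure profile is an *$\varepsilon$-NE* if no unilateral deviation lowers the deviator's loss by more than $\varepsilon$.

In the query model, $\mathcal X$, $x_0$ and the targets lie in the standard unit ball, and only $\mathcal X$ is unknown. A query submits a linear function and receives an arbitrary maximizer over $\mathcal X$. Other computation is free. Lower bounds concern the worst-case expected number of queries of a randomized algorithm that always answers correctly. Constants may depend on $N$, $d$, $n$ and the weights.

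## 4 Pure NEs under General Norms and Their Properties

The loss $\ell_i$ is convex in $x_i$, with gradient $-2w_iJ(t_i-\hat x)$. Hence $x$ is a pure NE exactly when
$$x_i\in\operatorname*{argmax}_{y\in\mathcal X}\ w_i\langle J(t_i-\hat x),y\rangle\quad\text{for all }i.\tag{1}$$
At any profile, influencer $i$ can gain at most
$$2\max_{y\in\mathcal X}\ w_i\langle J(t_i-\hat x),y-x_i\rangle.\tag{2}$$
We first record what does not depend on the norm.

**Proposition 1 (Common properties).** *A pure NE exists, and $O(\varepsilon^{-(d-1)})$ queries find an $\varepsilon$-NE. If the targets are distinct and $w_1,\dots,w_n\ne0$, then at most one action in any pure NE is interior to $\mathcal X$.*

*Proof.* Existence holds for continuous losses that are convex in the player's own action, on compact convex action sets (Rosen, 1965).

Query a $\delta$-net of the unit sphere and let $\mathcal X'$ be the convex hull of the answers. The support functions of $\mathcal X$ and $\mathcal X'$ differ by at most $2\delta$ on unit vectors. By (2), a pure NE on $\mathcal X'$ is an $O(\delta)$-NE on $\mathcal X$.

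Finally, as in Wu et al., an interior $x_i$ forces $\hat x=t_i$ by (1). ∎

The potential does not survive. An *improvement cycle* is a closed sequence of unilateral deviations, each strictly profitable. It rules out even a generalized ordinal potential (Monderer and Shapley, 1996).

**Theorem 2 (No potential).** *Let $N$ be non-Euclidean and let $\mathcal X$ have nonempty interior. For suitable targets, two equally weighted influencers have an improvement cycle.*

*Proof.* Fix $v\neq0$. The function $t\mapsto N(z+(t+1)v)^2-N(z+(t-1)v)^2$ is continuous, strictly increasing, and takes both signs. Call its zero $-\lambda(z)$. Then $\lambda(0)=0$, $\lambda(z+tv)=\lambda(z)+t$, and $N(z+v)-N(z-v)$ has the sign of $\lambda(z)$.

James (1945) proved that a norm is Euclidean if $\{z:N(z+v)=N(z-v)\}$ is closed under addition for every $v$. So we can choose $v$ and $b$ such that $\lambda(z+b)-\lambda(z)$ is not constant in $z$. After adding a multiple of $v$ to $b$, it takes both signs. Translating along $v$, we obtain $z,z'$ with
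$$\lambda(z)<0<\lambda(z+b),\qquad \lambda(z')>0>\lambda(z'+b).$$

Set $t_1=0$ and $t_2=-b$, and ignore $\mathcal X$ for now. Influencer 1 gains by moving the outcome from $z-v$ to $z+v$, and influencer 2 gains by moving it back. In this loop influencer 1 contributes the displacement $2v$. The loop remains profitable, from the same starting point, for every displacement close to $2v$. There is a similar loop starting at $z'+v$ in which influencer 1 contributes $-2v$.

Profitable moves can also carry the outcome from any point to any other. First move it to $t_1$. Then let the influencers alternate, starting with influencer 2, each moving it almost to its mirror image through their own target. Its distance from $t_1$ grows without bound, so eventually influencer 1 gains by moving it to the destination.

Take such a trip from $z-v$ to $z'+v$ and back, and let $u$ be influencer 1's total contribution. For large $m$, insert $m$ copies of the second loop, and $m$ copies of the first with displacement $2v-u/m$. Now $x_1$ and the outcome both return to their initial values, and hence so does $x_2$. Scaling and translating the actions and targets places this finite cycle inside $\mathcal X$. ∎

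In the plane, the main consequences of the potential hold without it.

**Theorem 3 (Euclidean or planar norms).** *If $N$ is Euclidean or $d\le2$, then the pure NEs form a convex set and share one outcome. Moreover, $O(\log(1/\varepsilon))$ queries find an $\varepsilon$-NE.*

*Proof.* We claim that for $v\ne0$, the sign of $\langle J(z),v\rangle$ is that of a nonzero linear function of $z$. For a Euclidean norm, $J$ is linear. In the plane, choose $b$ independent of $v$ with $\langle J(b),v\rangle=0$, by minimizing $N$ on a line parallel to $v$. For every real $a$, the strictly convex function $t\mapsto N(ab+tv)^2$ is stationary at $0$. So $\langle J(ab+tv),v\rangle$ has the sign of $t$.

Let $x^*$ be a pure NE with outcome $s^*$. For any $s$, let $y_i$ maximize $w_i\langle J(t_i-s),\cdot\rangle$ over $\mathcal X$, and put $v_i=w_i(x_i^*-y_i)$. Then
$$\langle J(t_i-s),v_i\rangle\le0,\qquad\langle J(s^*-t_i),v_i\rangle\le0.$$
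The claim gives $\langle J(s^*-s),v_i\rangle\le0$. Summing over $i$ yields
$$\langle J(s^*-s),\hat y-s\rangle\ge N(s^*-s)^2.\tag{3}$$
If $y$ is another pure NE and $s=\hat y$, this forces $s=s^*$. With the outcome fixed, the conditions (1) define a convex set.

For the algorithm we use the classical center-of-gravity method. Start with a ball containing the unit neighborhood of every possible outcome. At the centroid $s$ of the current body, obtain $y$ with $n$ queries. If $\hat y=s$, return $y$. Otherwise keep the points $z$ with $\langle J(z-s),\hat y-s\rangle\ge0$. By the claim this is a half-space through the centroid, so the volume is multiplied by at most $1-1/e$ (Grünbaum, 1960).

Let $\mu$ be a Hölder exponent of $J$. While every centroid has $N(s^*-s)\ge\delta$, inequality (3) preserves a ball of radius $c\delta^{2/\mu}$ around $s^*$. So within a prescribed $O(\log(1/\delta))$ rounds, some centroid is $\delta$-close to $s^*$.

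After these rounds, return a pure NE $x'$ of the game on the convex hull $\mathcal X'$ of all answers. The same run is valid for $\mathcal X'$, so some centroid $s$ is $\delta$-close to $\hat x'$. Each function $w_i\langle J(t_i-s),\cdot\rangle$ has the same maximum on $\mathcal X$ as on $\mathcal X'$. Thus (2) is $O(\delta^\mu)$ at $x'$. ∎

A small example shows that three dimensions are different.

**Example 1 (Two isolated NEs under $\ell_4$).** Take equal weights, $t_1=(\frac32,-\frac12,1)$ and $t_2=(-\frac12,\frac32,1)$. Let $\mathcal X$ be the convex hull of
$$a=(1,-3,1),\quad b=(0,2,-1),\quad a'=(-3,1,1),\quad b'=(2,0,-1).$$
At the profile $(a,b)$, the outcome is $(\frac12,-\frac12,0)$. The vectors $J(t_i-\hat x)$ are positive multiples of $(1,0,1)$ and $(-1,8,1)$, whose values on $a,b,a',b'$ are $2,-1,-2,1$ and $-24,15,12,-3$. By (1), $(a,b)$ is a pure NE. It is isolated because both maxima are strict. By symmetry, $(b',a')$ is another, with outcome $(-\frac12,\frac12,0)$.

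## 5 Embedding Fixed-Point Problems in BIG

Imagine several influencers pulling against each other along a direction $\tau$. Each is indifferent on a hypersurface of outcomes. For Euclidean or planar norms these hypersurfaces are parallel. Otherwise they can cross, so the sideways position of the outcome decides who pulls which way. Tilting the boundary of $\mathcal X$ turns the pulling back into sideways motion. We tune this feedback until it is exactly neutral, after which a small perturbation of $\mathcal X$ controls the equilibria.

### 5.1 Choosing the Targets

Let $r_1,\dots,r_n$ be distinct points at which $N$ is curved, with $N(r_i)=1$. They will be the directions of the targets. Put
$$\nu_i=\nabla N(r_i),\qquad T_i=\nu_i^\perp,\qquad A_i=\nabla^2N(r_i),\qquad B_i=-\Pi_iA_i,$$
where $\Pi_i$ is the orthogonal projection onto $T_i$. The range of $A_i$ is $r_i^\perp$, and $\langle\nu_i,r_i\rangle=1$, so $\ker B_i=\mathbb Rr_i$.

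If a linear hyperplane $E$ avoids $r_i$, then $B_i|_E:E\to T_i$ is invertible. For a projection $\pi$ onto $E$, define the linear map
$$P_i(\pi)=\pi\circ(B_i|_E)^{-\top}\in\operatorname{End}(E).$$
For a nonzero $\tau\in T_i$, write $\alpha_i=A_i\tau/\langle\tau,A_i\tau\rangle$.

**Definition 3 (Frame).** A *frame* consists of such points $r_i$, vectors $\tau,\beta$ with $\langle\beta,\tau\rangle=1$, and a set $S\subseteq[n]$ with $\tau\in T_i$ for $i\in S$. With $E_0=\beta^\perp$ and $\pi_0=I-\tau\beta^\top$, we require:

- **(F1)** $\beta=\sum_{i\in S}c_i\alpha_i$ with all $c_i>0$, and $\langle\beta,r_i\rangle\ne0$ for all $i\in[n]$.
- **(F2)** The maps $y\mapsto\langle\alpha_i,y\rangle\pi_0a$, for $i\in S$ and $a\in T_i$, span $\operatorname{End}(E_0)$.
- **(F3)** The maps $P_i(\pi_0)$, for $i\in[n]$, span $\operatorname{End}(E_0)$.

**Lemma 4 (Frames exist).** *Every non-Euclidean admissible norm on $\mathbb R^3$ has a frame with $n=4$. For $p\ne2$ and $d\ge4$, the $\ell_p$ norm on $\mathbb R^d$ has a frame with $n\le d^3$.*

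*Proof.* The $\ell_p$ norm is curved at every $r$ with nonzero coordinates. If $N(r)=1$, then
$$\nu=(\operatorname{sgn}(r_j)|r_j|^{p-1})_j,\qquad A=(p-1)\big(\operatorname{diag}(|r_j|^{p-2})-\nu\nu^\top\big),\tag{4}$$
where $j$ indexes coordinates. For $\tau=(1,\dots,1)$ and $\nu\perp\tau$, the vector $\alpha$ is therefore proportional to $(|r_j|^{p-2})_j$.

*Dimension three.* We first find $\tau$ and $r_1,r_2,r_3$ with $\tau\in T_i$ and $\alpha_1,\alpha_2,\alpha_3$ not collinear. For $\ell_p$, take $\tau=(1,1,1)$ and normals proportional to the permutations of $(1,1,-2)$.

Suppose instead that $N$ is curved everywhere. James (1947) proved that a smooth norm in dimension at least three is Euclidean if $\{z:\langle J(z),\tau\rangle=0\}$ is closed under addition for every $\tau$. Choose $\tau$ for which it is not. This set is the graph $\{v+g(v)\tau:v\in\tau^\perp\}$, where $g(v)$ minimizes $t\mapsto N(v+t\tau)$. The function $g$ is continuous and nonlinear, and $g(av)=ag(v)$ for all real $a$.

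Implicit differentiation gives $\partial_wg(v)=-\langle\alpha,w\rangle$ for $v\ne0$, where $\alpha$ is taken in the direction of $v+g(v)\tau$. If all these $\alpha$ were collinear, then $\partial_wg$ would be a constant $c$ for some nonzero $w\in\tau^\perp$. For $v$ independent of $w$ we would get $g(av+bw)=ag(v)+bc$, contradicting nonlinearity. So the three points exist.

In either case, choose $r_4\ne r_3$ close to $r_3$, with $\tau\in T_4$ and $\alpha_4$ off the line through $\alpha_1,\alpha_2$. Antipodal points have the same $\alpha$, so the four planes $T_i$ are distinct. Choose nonzero $v_i\in T_i\cap\tau^\perp$. These vectors are pairwise independent. Set $S=[4]$.

For $\beta$ in the plane $\langle\beta,\tau\rangle=1$, identify $\tau^\perp$ with $E_0$ through $\pi_0$. Condition (F2) then says that the four tensors $v_i\otimes(\alpha_i-\beta)$ form a basis of $\tau^\perp\otimes\tau^\perp$. They do so at $\beta=(\alpha_1+\alpha_2)/2$: the first two span $\tau^\perp\otimes(\alpha_1-\alpha_2)$, and the last two span the quotient. Their determinant is therefore a nonzero polynomial in $\beta$. A generic $\beta$ in the relative interior of $\operatorname{conv}\{\alpha_i\}$ satisfies (F1) and (F2).

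Let $\tilde\alpha_i$ be the orthogonal projection of $\alpha_i$ onto $E_0$. The map $P_i(\pi_0)$ has image $\mathbb R\pi_0v_i$. Its kernel is spanned by $(B_i|_{E_0})^\top\tau$, a multiple of $\tilde\alpha_i$. Up to a nonzero scalar, it is thus a fixed quarter-turn of $E_0$ followed by $y\mapsto\langle\alpha_i,y\rangle\pi_0v_i$. So (F2) implies (F3).

*The $\ell_p$ norm with $d\ge4$.* Take $\tau=(1,\dots,1)$. Let $S$ index the points whose normals are positive multiples of the permutations of
$$(2,-2,1,\dots,1,-(d-3)).$$
There are at most $d(d-1)(d-2)$ of them. Their $\alpha_i$ are the permutations of a positive nonconstant vector, so they affinely span the hyperplane $\langle\cdot,\tau\rangle=1$. A generic $\beta$ in the relative interior of their hull has positive coordinates and satisfies (F1) on $S$.

Exchanging the entries $2$ and $-2$ changes $T_i$ but not $\alpha_i$. Two distinct hyperplanes sum to $\mathbb R^d$, and the $\alpha_i$ span $\mathbb R^d$. This gives (F2).

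For (F3), consider any $r$ with positive coordinates and $N(r)=1$. Note that $\langle\beta,r\rangle>0$. Put
$$Y=\Big(I-\frac{r\beta^\top}{\langle\beta,r\rangle}\Big)\operatorname{diag}(r_j^{2-p}).$$
This matrix maps into $E_0$. By (4), $Y\nu=0$ and $BYq=-(p-1)q$ for $q\in T$. Hence $P(\pi_0)$ is a nonzero multiple of
$$\langle\beta,r\rangle\,\pi_0Y^\top|_{E_0}=\sum_{j\ne l}r_j^{2-p}r_l\,C_{jl},\qquad C_{jl}y=(\beta_ly_j-\beta_jy_l)\,\pi_0e_j.$$
Since $p\notin\{1,2\}$, these monomials are distinct. They have the same degree, so they are linearly independent on the positive part of the unit sphere. As $r$ varies, the maps $P(\pi_0)$ therefore span every $C_{jl}$.

For fixed $j$, the functionals $\beta_ly_j-\beta_jy_l$ have no common nonzero root in $E_0$. Also, the vectors $\pi_0e_j$ span $E_0$. So the $C_{jl}$ span $\operatorname{End}(E_0)$, and adding $(d-1)^2$ suitable positive points gives (F3). ∎

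We next make the feedback neutral. The matrix $H_i$ below will describe how influencer $i$'s action responds to a change in its preferred direction.

**Lemma 5 (Neutral feedback).** *Given a frame, there are symmetric matrices $H_i$, zero on $\nu_i$ and positive definite on $T_i$, such that*
$$K=\frac1n\sum_iH_iA_i$$
*equals $-I$ on a hyperplane $E$ and has a unit eigenvector $\tau'$ with eigenvalue $\kappa>0$. No $r_i$ lies in $E$. If $\pi$ projects onto $E$ along $\tau'$, then the $P_i(\pi)$ span $\operatorname{End}(E)$.*

*Proof.* Take $H_i=\Pi_i$ for $i\notin S$. For $i\in S$, $a_i\in T_i$ and $\delta>0$, take
$$H_i=\Pi_i+\frac{\delta^{-1}c_i\tau\tau^\top+a_i\tau^\top+\tau a_i^\top}{\langle\tau,A_i\tau\rangle}.$$
Completing the square shows that $H_i$ is positive definite on $T_i$ when $a=(a_i)$ is bounded and $\delta$ is small.

By (F1), $n(I+K)=\delta^{-1}\tau\beta^\top+Z(a)$, with $Z$ affine in $a$. Write $Z$ in blocks for $\mathbb R\tau\oplus E_0$. Then
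$$Z_{22}(a)=Z_{22}(0)+\sum_{i\in S}(\pi_0a_i)\alpha_i^\top|_{E_0},$$
which is surjective by (F2). The matrix $I+K$ has rank one when its Schur complement vanishes:
$$Z_{22}(a)-\frac{\delta}{1+\delta Z_{11}(a)}Z_{21}(a)Z_{12}(a)=0.$$
At $\delta=0$ this equation has a solution, and its derivative in $a$ is surjective. The implicit function theorem gives bounded solutions for all small $\delta>0$.

Along these solutions, $\delta n(I+K)\to\tau\beta^\top$. So the kernel of $I+K$ tends to $E_0$, its image tends to $\mathbb R\tau$, and its nonzero eigenvalue tends to $+\infty$. The remaining assertions are open conditions, and hold in the limit by (F1) and (F3). ∎

### 5.2 Prescribing the Responses

Fix the data of Lemma 5, and identify $E$ isometrically with $\mathbb R^k$, where $k=d-1$. For a smooth $F:\mathbb R^k\to\mathbb R^{k\times k}$, let $V=\operatorname{div}F$ be its row-wise divergence. For example, $F^0(y)=\frac12\operatorname{diag}(y_1^2,\dots,y_k^2)$ gives $V(y)=y$.

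Call $F$ *$\Lambda$-tame* if $|F(0)|$, $\sup|DF-DF^0|$ and $\sup|D^2F|$ are at most $\Lambda$. A zero of a vector field is *nondegenerate* if the derivative there is invertible.

**Lemma 6 (Realizing a vector field).** *Fix $\Lambda$. There is a constant $C_0$ with the following property. For every sufficiently small $\eta>0$, each $\Lambda$-tame $F$ determines smooth functions $h_i:T_i\to\mathbb R$ and a map*
$$\Psi(s)=s-\frac1n\sum_i\nabla h_i(B_is)$$
*satisfying (i)–(iv). The bounds in (i)–(iii), including the constants $R_1\ge1$ and $C$, may depend on $\eta$ but are uniform in $F$.*

- *(i) On each ball, $h_i$ is strongly convex and bounded in $C^2$. Also $|\nabla h_i(q)|=o(|q|)$ as $|q|\to\infty$. The values $h_i(q),\nabla h_i(q)$ depend on $F$ only through $F,DF$ at $(B_i|_E)^{-1}q$.*
- *(ii) $|\Psi(s)|\ge1$ whenever $|s|\ge R_1$.*
- *(iii) If $|s|\le R_1$ and $y=\pi s$, then $|V(y)|\le C|\Psi(s)|+C_0\eta|DF(y)|$.*
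- *(iv) If $V$ has exactly $m$ zeros, all nondegenerate, then so does $\Psi$, provided $\eta$ is small enough for this $F$.*

*Proof.* Since the $P_i(\pi)$ span, we can write $F=-\frac1n\sum_iF_iP_i(\pi)$, where each scalar $F_i(y)$ is a fixed linear function of $F(y)$. Put
$$\tilde F_i=F_i\circ(B_i|_E)^{-1},\qquad g_i(q)=\tfrac12\langle q,H_iq\rangle+\eta\tilde F_i(q).$$
For small $\eta$ we have $cI\preceq\nabla^2g_i\preceq CI$ on $T_i$. We first analyze the $g_i$, and then slow their growth.

*The local equation.* Let $W(s)=-\frac1n\sum_i\nabla\tilde F_i(B_is)$. For $y\in E$, the chain rule gives $\pi W(y)=V(y)$ and $|W(y)|\le C|DF(y)|$. Moreover $W$ is $C$-Lipschitz. These constants do not depend on $\eta$. For $s=y+z\tau'$,
$$\Psi^0(s):=s-\frac1n\sum_i\nabla g_i(B_is)=(1+\kappa)z\tau'+\eta W(s).$$
It follows that $|z|\le|\Psi^0(s)|+C\eta|DF(y)|+C\eta|z|$, and the last term can be absorbed. Using also $\pi\Psi^0(s)=\eta\pi W(s)$, we obtain
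$$|z|\le2|\Psi^0(s)|+C\eta|DF(y)|,\qquad |V(y)|\le\frac C\eta|\Psi^0(s)|+C_0\eta|DF(y)|.\tag{5}$$

Tameness gives $|V(y)-y|\le C$ and $|DF(y)|\le C(1+|y|)$. So for small $\eta$, every zero of $\Psi^0$ has $|y|\le C$ and $|z|\le C\eta$. For fixed $F$, as $\eta\to0$,
$$\eta^{-1}\Psi^0(y+\eta z\tau')\longrightarrow(1+\kappa)z\tau'+W(y)$$
in $C^1$ on compact sets. The zeros of the limit correspond bijectively to those of $V$, and nondegeneracy is preserved. This proves (iv) for $\Psi^0$.

*The equation at infinity.* Let $H_i'$ and $W^0$ be the Hessian of $g_i$ and the linear map $W$ obtained from $F^0$. For every tame $F$, we have $|\nabla g_i(q)-H_i'q|\le C$. Put
$$K'=-\frac1n\sum_iH_i'B_i=K+\eta W^0.$$
The eigenvalue $-1$ of $K$ is semisimple, and $\pi W^0|_E=I$. So $k$ eigenvalues of $K'$ equal $-1+\eta+o(\eta)$, and the last is positive. Fix a small $\eta$. Then there is $\mu>0$ with
$$|(I+\vartheta K')s|\ge\mu|s|\quad\text{for all }s\text{ and all }\vartheta\in[0,1].\tag{6}$$

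*Slowing the growth.* Let $\sigma>0$ and $t_0\ge1$ be chosen below. Take a smooth $\Theta$ with $\Theta(t)=t$ for $t\le t_0$, whose derivative $\theta$ satisfies
$$0<\theta\le1,\qquad-\sigma\theta(t)\le t\theta'(t)\le0,\qquad\theta(t)\to0\ \text{ as }t\to\infty.$$
Set $h_i=\Theta\circ g_i$. Wherever $g_i\ge1$, we have $|\nabla g_i|^2\le Cg_i$. Hence $\nabla^2h_i\succeq\theta(g_i)(c-C\sigma)I$, and (i) holds for small $\sigma$.

We must check that this creates no zeros. We have
$$\big|\Psi(s)-(I+\theta(|s|^2)K')s\big|\le C+C\max_i\big|\theta(g_i(B_is))-\theta(|s|^2)\big|\,|B_is|.\tag{7}$$
Let $0<\zeta<\frac12$. If $|B_is|\le\zeta|s|$, the $i$th term in the maximum is at most $\zeta|s|$. Otherwise $g_i(B_is)/|s|^2\in[c\zeta^2,C]$ for large $|s|$. As $\theta$ is $\sigma$-Lipschitz in $\log t$, the term is then at most $C\sigma\log(1/\zeta)|s|$.

Choose $\zeta$, then $\sigma$, then $R_1\ge\max(1,2/\mu)$, so that (7) is at most $\mu|s|/2$ for $|s|\ge R_1$. These choices do not depend on $t_0$. By (6), property (ii) follows. It also holds for $\Psi^0$, by taking $\theta\equiv1$ in this estimate. Finally, choose $t_0$ so large that $\Psi=\Psi^0$ on $|s|\le R_1$ for every tame $F$. Then (iii) and (iv) follow from the corresponding facts about $\Psi^0$. ∎

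### 5.3 Building the Action Space

We give each influencer a nearly flat patch of the boundary of $\mathcal X$, shaped like the graph of the convex conjugate of $h_i$.

**Lemma 7 (From responses to a game).** *Fix $\Lambda,\eta$ as in Lemma 6. There is a point $\bar s$ such that, for all sufficiently large $L$, each $\Lambda$-tame $F$ determines an equal-weight game with targets $t_i=\bar s+Lr_i$ and the following properties. The action spaces lie in a fixed ball, and $C$ is independent of $F$ and $L$.*

- *(a) If $\Psi$ has exactly $m$ zeros, all nondegenerate, and $L$ is large enough for this $F$, then the game has exactly $m$ pure NEs. Their outcomes are distinct.*
- *(b) Every $\varepsilon$-NE satisfies $|\Psi(\hat x-\bar s)|\le C(\sqrt\varepsilon+1/L)$.*
- *(c) Given $F$ outside $[-2,2]^k$, a query can be answered by evaluating $F,DF$ at no more than $n$ points.*

*Proof.* For $q\in T_i$ with $|q|\le Q$, define
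$$\chi_i(q)=\Delta r_i+\nabla h_i(q)-\frac{\langle q,\nabla h_i(q)\rangle-h_i(q)}L\,r_i.$$
Let $\mathcal X$ be the convex hull of these $n$ patches, and let $\bar s=\frac\Delta n\sum_ir_i$.

To choose $Q$ and $\Delta$, let $b\ge R_1$ bound all $|\nabla h_i|$ on $|q|\le Q$, uniformly in $F$. By (i), we may take $b=o(Q)$. Strict convexity gives $\langle\nu_i,r_j\rangle<1$ for $i\ne j$. So there is $C_1$, independent of $Q$, such that $\Delta=C_1b$ ensures
$$\langle\nu_i,\chi_i(q)-\chi_j(q')\rangle\ge2\qquad(i\ne j)\tag{8}$$
for large $L$. Likewise, $\mathcal X$ lies within distance $R=C_2b$ of $\bar s$ for large $L$, with $C_2\ge2$ independent of $Q$. Fix $Q$ so large that $\|B_i\|R\le Q-1$ for all $i$, and that $(B_i|_E)^{-1}$ maps the sphere $|q|=Q$ outside $[-2,2]^k$.

For $|s|\le R$, put
$$\nu_i(s)=\nabla N(r_i-s/L),\qquad q_i(s)=\frac{L\,\Pi_i\nu_i(s)}{\langle\nu_i(s),r_i\rangle},\qquad\xi_i(s)=\chi_i(q_i(s)).$$
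At outcome $\bar s+s$, the vector $J(t_i-\hat x)$ is a positive multiple of $\nu_i(s)$. Since $N$ is $C^3$ near $r_i$, we have $q_i(s)=B_is+O(1/L)$ in $C^1$. In particular $|q_i(s)|<Q$ for large $L$.

We claim that
$$\langle\nu_i(s),\xi_i(s)-x\rangle\ge\frac cL|\xi_i(s)-x|^2\qquad\text{for all }x\in\mathcal X.\tag{9}$$
For $x=\chi_i(q')$, writing $q=q_i(s)$, the left side equals
$$\frac{\langle\nu_i(s),r_i\rangle}L\Big(h_i(q)-h_i(q')-\langle\nabla h_i(q'),q-q'\rangle\Big).$$
Strong convexity of $h_i$ and Lipschitz continuity of $\chi_i$ give (9) on this patch. On the other patches the left side is at least $1$ by (8), while the right side is $O(1/L)$. The inequality extends to the convex hull because its left side is affine in $x$ and its right side is convex.

By (1) and (9), the pure NEs are exactly the profiles $(\xi_i(s))_i$ for which $|s|\le R$ and
$$\Psi_L(s):=\bar s+s-\frac1n\sum_i\xi_i(s)=0.$$
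On this ball, $\Psi_L=\Psi+O(1/L)$ uniformly in $F$. For fixed $F$, also $\Psi_L\to\Psi$ in $C^1$. All zeros of $\Psi$ are interior to the ball by (ii), so (a) follows.

Let $x$ be an $\varepsilon$-NE, and put $s=\hat x-\bar s$ and $v=\xi_i(s)-x_i$. We have $N(t_i-\hat x)\ge L/2$, and the Hessian of $N^2$ is bounded on a cone around $r_i$. By (9), deviating to $x_i+\lambda v$ with $0\le\lambda\le1$ gains at least $(c\lambda-C\lambda^2)|v|^2$. A small constant $\lambda$ gives $|v|\le C\sqrt\varepsilon$. Thus $|\Psi_L(s)|\le C\sqrt\varepsilon$, proving (b).

Finally, consider a query $u\ne0$. Since $\nabla^2h_i$ is invertible, $q$ is a critical point of $\langle u,\chi_i(\cdot)\rangle$ exactly when
$$L\,\Pi_iu=\langle u,r_i\rangle q.$$
This equation does not involve $F$. It has at most one solution, because $\Pi_iu$ and $\langle u,r_i\rangle$ cannot both vanish. The maximum on patch $i$ is attained at that solution or on $|q|=Q$. Property (i) and the choice of $Q$ give (c). ∎

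### 5.4 Counting and Finding Equilibria

A non-Euclidean norm in dimension $d\ge3$ violates the parallelogram law, so it has a non-Euclidean three-dimensional section. If the norm is curved everywhere, so is the section. For $\ell_p$, use three coordinates. Placing the game in this section lets us apply the four-point frame of Lemma 4.

**Theorem 8 (Any odd number of pure NEs).** *Let $N$ be a non-Euclidean admissible norm on $\mathbb R^d$, $d\ge3$. For every odd $m\geq 1$, some game with four equally weighted influencers has exactly $m$ pure NEs, with distinct outcomes.*

*Proof.* Choose a smooth $\rho:\mathbb R\to\mathbb R$ with exactly $m$ zeros, all simple, and with $\rho(t)=t$ for large $|t|$. The matrix field $F(y)=\operatorname{diag}(\int_0^{y_1}\rho,\ y_2^2/2)$ is tame. Its divergence $(\rho(y_1),y_2)$ has exactly $m$ zeros, all nondegenerate. Apply Lemmas 6(iv) and 7(a). ∎

For the query bound we use the following result. A *discrete Brouwer function* is a map $f:[M]^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $z+f(z)\in[M]^k$ for all $z$, and $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Such a map has a zero. For fixed $k\ge2$, finding one takes $\Omega(M^{k-1})$ expected evaluations in the worst case (Chen and Teng, 2007, Theorem 2.2).

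**Theorem 9 (Query lower bounds).** *Let $N$ be a non-Euclidean admissible norm on $\mathbb R^d$, $d\ge3$. Finding an $\varepsilon$-NE with four equally weighted influencers requires $\Omega(\varepsilon^{-1/4})$ queries. If $N$ is an $\ell_p$ norm, there is $n\le d^3$ for which $n$ equally weighted influencers require $\Omega(\varepsilon^{-(d-2)/4})$ queries.*

*Proof.* By Lemma 4, it suffices to derive the bound $\Omega(\varepsilon^{-(k-1)/4})$ from a frame in dimension $k+1\ge3$. Let $f$ be a discrete Brouwer function. We will build a tame $F$ that can be evaluated from a constant number of values of $f$.

*A coloring.* Color a grid point $z$ by $-e_j$ if $f(z)=e_j$. Color $z\in\mathbb Z^k$ by $-e_j$ if $j$ is the least index with $z_j\le0$. Give all other points the color $\mathbf1=(1,\dots,1)$. Write $\operatorname{col}(z)$ for the color.

Suppose that some points, pairwise within $\ell_\infty$ distance one, carry all $k+1$ colors. Let $z$ be one of color $\mathbf1$. A point of color $-e_j$ has $j$th coordinate at most $M-1$, so $z\in[M]^k$. If $f(z)=-e_j$, then $z_j\ge2$. Its neighbor of color $-e_j$ must then lie in the grid and have $f=e_j$, which is impossible. Hence $f(z)=0$.

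*A local antiderivative.* Associate with $z$ the cell $z+(-1,0]^k$. Its *core* is the concentric cube of side $\frac12$. Let $U_0$ equal $\mathbf1$ on the grid cells and $\operatorname{col}(z)$ on every other cell $z$.

The field $U_0$ is a combination, with vector coefficients, of a constant and the indicators of $\{u_1,\dots,u_j>0\}$. Each such indicator is the weak divergence of
$$\max(0,\min(u_1,\dots,u_j))\,(e_1+\dots+e_j).$$
So $U_0=\operatorname{div}\Phi_0$ for a Lipschitz matrix field $\Phi_0$ independent of $f$ and $M$.

Let $\varphi$ equal $1-2^k$ on the core of cell $0$, equal $1$ on the rest of that cell, and vanish elsewhere. It has integral zero. Let $\psi$ be a smooth probability density supported in the ball of radius $\frac1{10}$. Like every smooth compactly supported function of integral zero, $\psi*\varphi$ equals $\operatorname{div}\omega$ for a smooth compactly supported vector field $\omega$. Define
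$$\Phi(u)=(\psi*\Phi_0)(u)+\sum_{z\in[M]^k}(\operatorname{col}(z)-\mathbf1)\,\omega(u-z)^\top,\qquad U=\operatorname{div}\Phi.$$
Only $O(1)$ summands are nonzero near any point. Thus $\Phi(0)$, $D\Phi$ and $D^2\Phi$ are uniformly bounded, and evaluating $\Phi,D\Phi$ takes $O(1)$ values of $f$.

The field $U$ is the convolution with $\psi$ of a field equal to $\operatorname{col}(z)$ on cell $z$, except on its core. On the core it is an affine combination of $\mathbf1$ and $\operatorname{col}(z)$. A ball of radius $\frac1{10}$ either lies in one cell or misses every core. So unless the ball around $u$ meets cells of all colors, $U(u)$ lies in the affine hull of at most $k$ colors. None of these hulls contains the origin. Hence there is $c_1>0$ such that
$$|U(u)|<c_1\ \Longrightarrow\ f\text{ has a zero within distance }O(1)\text{ of }u.\tag{10}$$

*The game.* Choose a smooth $\rho$ with $\rho=0$ on $[-2,2]$, with $t\rho(t)\ge0$, and with $\rho(t)=t$ for $|t|\ge3$. Write $\rho(y)=(\rho(y_j))_j$, and set
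$$F(y)=\operatorname{diag}\Big(\int_0^{y_j}\rho\Big)_j+M^{-2}\Phi(My),\qquad V(y)=\rho(y)+M^{-1}U(My).$$
Then $F$ is $\Lambda$-tame for a constant $\Lambda$ independent of $f$ and $M$.

Wherever $\rho(y_j)\ne0$, the coloring outside the grid gives $\rho(y_j)U_j(My)\ge0$. Therefore $|V(y)|\ge\max(|\rho(y)|,|U(My)|/M)$. We also have $|DF(y)|\le|\rho(y)|+C/M$. It follows that, for a constant $C'$,
$$|U(My)|\ge c_1\ \Longrightarrow\ |V(y)|\ge c_1/M\ \text{ and }\ |DF(y)|\le C'|V(y)|.\tag{11}$$
Apply Lemmas 6 and 7 with a small constant $\eta\le1/(2C_0C')$ and with $L=C''M$, where $C''$ is a large constant.

Let $x$ be an $L^{-2}$-NE, and put $s=\hat x-\bar s$ and $y=\pi s$. Lemma 7(b) gives $|\Psi(s)|\le C/L<1$, so $|s|<R_1$. If $|U(My)|\ge c_1$, then Lemma 6(iii) and (11) give $c_1/M\le|V(y)|\le C/L$. This is false when $C''$ is large. By (10), $O(1)$ further evaluations now find a zero of $f$.

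The targets do not depend on $f$. For large $M$, neither does $F$ outside $[-2,2]^k$. By Lemma 7(c), each query to $\mathcal X$ costs $O(1)$ evaluations of $f$. Thus $\Omega(M^{k-1})$ queries are necessary.

Finally, shrink the game by a factor $\Theta(L)$ to place it in the unit ball. The required accuracy becomes $\Theta(L^{-4})=\Theta(M^{-4})$. Taking $M=\Theta(\varepsilon^{-1/4})$ completes the proof. ∎

## 6 Implications for Value Alignment

Wu et al. model annotators as influencers and observe experimentally that a preference learner behaves roughly like an average. Our results apply even when it is exactly an average.

The prediction that annotators exaggerate to the boundary holds for every admissible norm. The ability to predict what is learned is more fragile. With one or two value dimensions, the targets, weights and permitted reports determine the equilibrium outcome. With three, changing the loss from $\ell_2$ to $\ell_{2.01}$ lets four annotators sustain arbitrarily many outcomes, for a suitable set of permitted reports. A one-dimensional experiment cannot detect this effect.

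## 7 Conclusion and Future Work

Among admissible norms, only Euclidean ones always give BIG a potential. A unique equilibrium outcome and logarithmic query complexity are guaranteed exactly when the norm is Euclidean or $d\le2$.

Our lower bounds use specially constructed action spaces, whose diameter shrinks with $\varepsilon$. They make no claim about a box or a simplex. It remains to close the gap between the exponents $(d-2)/4$ and $d-1$ for $\ell_p$, to decide whether two or three influencers suffice for the query bound, and to treat nonsmooth norms.
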